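# Convergence of values in the inexact Halpern-type proximal point algorithm depends on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the algorithm $v_n=J_{\beta_n}(\alpha_nu+(1-\alpha_n)v_{n-1}+e_n)$ in a real Hilbert space, where $J_\beta=(I+\beta\partial\varphi)^{-1}$ and $\sum\alpha_n=\infty$. We ask for which parameters $\varphi(v_n)\to\min\varphi$ for every proper, convex, lower semicontinuous $\varphi$ having a minimizer and all errors $e_n=O(\alpha_n)$. We obtain three different explicit necessary and sufficient conditions. One holds on the line and one in infinite dimension. The third holds in all finite dimensions $d\ge2$, provided $\beta_{n+1}=O((1-\alpha_{n+1})\beta_n)$. Under the same proviso, we determine the worst-case value of $\varphi(v_n)-\min\varphi$ in $\mathbb R^d$ up to a factor $O(d^2)$ independent of $n$. For some parameters the values converge in every $\mathbb R^d$, although in $\ell^2$ they can be unbounded along strongly convergent iterates.

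**Keywords** Proximal point algorithm · prox-Tikhonov algorithm · Control conditions · Convex function · Minimum value · Last iterate · Dimension

**Mathematics Subject Classification** 47J25 · 47H05 · 90C25

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, and $\varphi:H\to(-\infty,+\infty]$ is a proper, convex, lower semicontinuous function which attains its minimum. For $\beta>0$, the resolvent $J_\beta=(I+\beta\partial\varphi)^{-1}$ sends $x$ to the minimizer of $\varphi+\|\cdot-x\|^2/(2\beta)$. It is nonexpansive, and its fixed points are the minimizers of $\varphi$.

The proximal point algorithm $v_n=J_{\beta_n}v_{n-1}$ converges weakly when $\inf\beta_n>0$ (Rockafellar [11]). In 1991, Güler [7] showed that strong convergence may fail. He also proved that $\varphi(v_n)-\min\varphi\le R^2/(2\sigma_n)$, where $\sigma_n=\beta_1+\dots+\beta_n$ and $R$ is the distance from $v_0$ to a minimizer. Taylor, Hendrickx and Glineur [12] later found the exact bound $R^2/(4\sigma_n)$. It is attained on the real line, so the dimension plays no role in it.

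To obtain strong convergence, Kamimura and Takahashi [10] and Xu [14] introduced an anchor $u$. We use the prox-Tikhonov form [15] of their method, whose iterates lie in the domain of $\varphi$:

$$v_n=J_{\beta_n}\big(\alpha_nu+(1-\alpha_n)v_{n-1}+e_n\big),\qquad n\ge1. \tag{1}$$

Here $\alpha_n\in[0,1)$, $\beta_n>0$, and the $e_n$ are errors. The usual control conditions are

$$\text{(C1)}\ \ \lim_{n\to\infty}\alpha_n=0,\qquad\qquad \text{(C2)}\ \ \sum_{n=1}^\infty\alpha_n=\infty .$$

Boikanyo and Moroşanu [5] proved strong convergence under several further conditions, for errors which are summable or $o(\alpha_n)$. Wang and Cui [13] showed that the only further condition needed is $\inf\beta_n>0$.

Less is known about the values. If $e_n=O(\alpha_n)$, then by [5, Theorem 7] the *weighted means* $w_n=\sigma_n^{-1}\sum_{k\le n}\beta_kv_k$ satisfy

$$\varphi(w_n)-\min\varphi=O\Big(\frac{1+\alpha_1+\dots+\alpha_n}{\sigma_n}\Big). \tag{2}$$

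This estimate allows $\alpha_n/\beta_n$ to be very irregular, and it holds in every $H$. For the iterates themselves, Bagy, Chbani and Riahi [1] obtained the rate $O(1/\beta_n)$ when $\alpha_n$ is constant, $e_n=0$, and $\beta_n$ increases regularly to infinity. Barré, Taylor and Bach [3] compute worst cases of inexact proximal methods by semidefinite programming, with the dimension unrestricted.

The purpose of this paper is to find out when the averaging in (2) can be dropped. *For which $\{\alpha_n\}$ and $\{\beta_n\}$ does $\varphi(v_n)\to\min\varphi$ hold for all $\varphi,u,v_0$ and all $e_n=O(\alpha_n)$?*

With such errors, (1) can be written as

$$v_n=J_{\beta_n}\big(\alpha_nu_n+(1-\alpha_n)v_{n-1}\big),\qquad \{u_n\}\text{ bounded}. \tag{3}$$

We absorb $v_0$ into $u_1$, and from now on take $\alpha_1=1$ and $v_0=0$. For fixed $n$ and $1\le k\le n$, put

$$\pi_k=\prod_{j=k+1}^n(1-\alpha_j),\qquad a_k=\pi_k\alpha_k,\qquad b_k=\pi_k\beta_k,\qquad \mu_k=\frac{a_k+\dots+a_n}{b_k+\dots+b_n}.$$

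Their dependence on $n$ is not displayed. The weights $a_k$ add up to $1$. Our conditions are

$$\begin{aligned}
&\text{(V1)}\quad P_n:=\sum_{k=1}^na_k\min\{1,\mu_k\}\to0,\\
&\text{(V2)}\quad Q_n:=\max_{1\le m\le n}\ \sum_{k=1}^na_k\min_{\min(k,m)\le j\le\max(k,m)}\mu_j\to0,\\
&\text{(V3)}\quad E_n:=\sum_{k=1}^na_k\mu_k\to0 .
\end{aligned}$$

Thus (V1) says that $\mu$ tends to zero in probability, and (V3) that it does so in mean. Condition (V2) says that the *unimodal minorants* of $\mu$ tend to zero in mean.

Assume (C2). Theorem 2 shows that the answer to our question is (V1) if $\dim H=1$, and (V3) if $\dim H=\infty$. If $2\le\dim H<\infty$ the answer is (V2), provided that

$$\text{(R)}\quad \beta_{n+1}\le\kappa(1-\alpha_{n+1})\beta_n\quad\text{for some }\kappa\ge1\text{ and all }n\ge1 .$$

Under (C1), condition (R) just means that $\beta_{n+1}/\beta_n$ is bounded. The main step is Theorem 1, which shows under (R) that $Q_n$ is the order of the worst-case error in each finite dimension. In Sect. 4 we show that the three conditions differ, even when the right side of (2) tends to zero.

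The closest phenomenon we know concerns the subgradient method. Its last iterate loses a logarithmic factor in high dimension [9,16], and Beretta, Cesari, Colomboni and Paudice [4] recently proved that for constant steps this factor disappears in each fixed dimension. In our setting the parameters may be irregular, and the dimension decides whether the values converge at all.

## 2 Preliminaries

Let $W_n(H)$ be the supremum of $\varphi(v_n)-\min\varphi$ in (3), over all $\varphi$ and all $u_1,\dots,u_n$ lying within distance $1$ of one minimizer $z$. If this distance is at most $R$, passing to $R^{-2}\varphi(z+R\,\cdot)$ gives

$$\varphi(v_n)-\min\varphi\le R^2\,W_n(H). \tag{4}$$

In upper estimates we may therefore assume that $\min\varphi=\varphi(0)=0$ and $\|u_k\|\le1$.

Fix $n$, and set $\pi_0=0$, $M_{n+1}=S_{n+1}=0$, and

$$M_k=\sum_{j=k}^na_j=1-\pi_{k-1},\qquad S_k=\sum_{j=k}^nb_j,$$

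so that $\mu_k=M_k/S_k$. Since $M_j^2-M_{j+1}^2\le2a_jM_j$, we have

$$\sum_{j=k}^la_jM_j\ge\frac{M_k}2\sum_{j=k}^la_j\qquad(k\le l\le n). \tag{5}$$

For $1\le m\le n$, define a nondecreasing sequence by $\mu_k^{(m)}=\min_{k\le j\le m}\mu_j$ for $k\le m$, and $\mu^{(m)}_k=\mu_m$ for $k\ge m$. For $\lambda>0$, let $\tau_n(\lambda)=\max\{M_k:\mu_k\ge\lambda\}$, with $\max\emptyset=0$.

**Lemma 1** (i) $Q_n\le\max_m\sum_ka_k\mu_k^{(m)}\le2Q_n$.

(ii) *Condition* (V1) *holds if and only if $\tau_n(\lambda)\to0$ for every $\lambda>0$.*

*Proof* (i) The first inequality is clear. For $m\le j\le k$ we have $\mu_j\ge M_k/S_m$. By (5), $\sum_{k\ge m}a_k\min_{m\le j\le k}\mu_j\ge M_m\mu_m/2$, which gives the second.

(ii) If $\mu_k\ge\lambda$, then $\mu_j\ge\lambda M_j/M_k$ for $j\ge k$. By (5), $P_n\ge\frac12\min\{1,\lambda\}\tau_n(\lambda)$. On the other hand, $P_n\le\lambda+\tau_n(\lambda)$. □

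It is convenient to rescale (3). For $1\le k\le n$, put

$$y_k=\pi_kv_k,\qquad \Phi_k(y)=\pi_k\varphi(y/\pi_k),\qquad f_k=\Phi_k(y_k),$$

and let $y_0=0$, $\Phi_0=\Phi_1$, $f_0=0$. Then $f_n=\varphi(v_n)$, and (3) becomes

$$y_k=y_{k-1}+a_ku_k-b_kg_k,\qquad g_k\in\partial\Phi_k(y_k)=\partial\varphi(v_k). \tag{6}$$

As $\varphi$ is convex, $\varphi(0)=0$ and $\pi_k$ is nondecreasing, we have $\Phi_0\ge\Phi_1\ge\dots\ge\Phi_n$.

**Lemma 2** (i) *If $z\in H$ and $\delta_j=\|y_j-z\|$, then*

$$b_j\big(f_j-\Phi_j(z)\big)\le\delta_j(\delta_{j-1}+a_j-\delta_j).$$

*In particular, $\delta_j\le\delta_{j-1}+a_j$ whenever $f_j\ge\Phi_j(z)$.*

(ii) *For $0\le i\le j\le n$ there is $z$ with $\Phi_j(z)\le f_i$ and $\|z-y_j\|\le M_{i+1}-M_{j+1}$.*

(iii) *If $D\geq0$ and $f_j\ge f_{k-1}-D$ for all $j\ge k$, then $\|y_j-y_{k-1}\|\le2M_k+\sqrt{2DS_k}$ for all $j\ge k$.*

*Proof* (i) The left side is at most $\langle b_jg_j,y_j-z\rangle$, and $b_jg_j=(y_{j-1}-z)+a_ju_j-(y_j-z)$.

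(ii) Let $z_i=y_i$ and $z_l=(I+b_l\partial\Phi_l)^{-1}z_{l-1}$ for $l>i$. Then $\Phi_l(z_l)\le\Phi_l(z_{l-1})\le\Phi_{l-1}(z_{l-1})$ and $\|z_l-y_l\|\le\|z_{l-1}-y_{l-1}\|+a_l$. Take $z=z_j$.

(iii) With $z=y_{k-1}$, part (i) gives $\frac12(\delta_j^2-\delta_{j-1}^2)\le a_j\delta_j+Db_j$. Since $\delta_{k-1}=0$, the number $\delta=\max_{j\ge k}\delta_j$ satisfies $\delta^2\le2M_k\delta+2DS_k$. □

The next lemma is a standard case of the polynomial method for spherical codes [6].

**Lemma 3** *If $L$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $1/(2d)$, then $L\le4d$.*

*Proof* Their Gram matrix $(t_{ij})$ is positive semidefinite, with trace $L$ and rank at most $d$. Hence $\sum t_{ij}\ge0$ and $\sum t_{ij}^2\ge L^2/d$. Therefore

$$\frac{L^2}{2d}\le\sum_{i,j}(t_{ij}+1)\Big(t_{ij}-\frac1{2d}\Big)\le2L,$$

because the off-diagonal terms are nonpositive. □

We also need estimates which do not use finite dimensionality. The proof of (i) below is a dual version of the moving reference point argument of Zamani and Glineur [16]. The example in (ii) is a maximum of linear forms, as in [9,16]. The auxiliary maximization is an isotonic regression problem [2].

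**Lemma 4** (i) *In every $H$, $W_n(H)\le E_n/2$.*

(ii) *Let $1\le q\le n$. There are a positively homogeneous convex function $\psi:\mathbb R^{n-q+1}\to[0,\infty)$ and vectors $u_k$ with $\|u_k\|\le1$, equal to zero for $k<q$, such that the iterates* (3) *for $\psi$ satisfy*

$$\psi(v_n)\ge\frac18\sum_{k\ge q}a_k\mu_k .$$

*Proof* Let $B_q$ be the maximum of $\sum_{k\ge q}(a_k\rho_k-b_k\rho_k^2)$ over $0=\rho_{q-1}\le\rho_q\le\dots\le\rho_n$, and let $\rho$ attain it. Call a maximal interval of indices on which $\rho$ is a positive constant a *block*. Adding a small constant to $\rho_k,\dots,\rho_n$ shows that

$$\sum_{j\ge k}(a_j-2b_j\rho_j)\le0\quad(k\ge q),\qquad\text{with equality if a block starts at }k. \tag{7}$$

We first prove that

$$2B_q\le\sum_{k\ge q}a_k\mu_k\le8B_q. \tag{8}$$

In doing so, all sums start at $q$. By (7) and summation by parts, $\sum a_k\eta_k\le2\sum b_k\rho_k\eta_k$ for every nonnegative nondecreasing $\eta$, with equality for $\eta=\rho$. Hence $B_q=\sum b_k\rho_k^2=\frac12\sum a_k\rho_k$.

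If a block starts at $k$, then $\mu_k\ge2\rho_k$ by (7). Using $\mu_j\ge M_j/S_k$ and (5), we see that the sum of $a_j\mu_j$ over this block is at least that of $a_j\rho_j$. This proves the left inequality in (8).

The sequence $\eta_k=S_k^{-1}\sum_{j\ge k}b_j\rho_j$ is nondecreasing, and $\mu_k\le2\eta_k$ by (7). The weighted Hardy inequality [8, Chap. IX] states that $\sum b_k\eta_k^2\le4\sum b_k\rho_k^2$. By the Cauchy–Schwarz inequality, $\sum a_k\mu_k\le4\sum b_k\rho_k\eta_k\le8B_q$.

(i) We define affine functions $\ell_k\le\Phi_k$, with gradients $h_k$, backwards in $k$. Let $\ell_n=f_n+\langle g_n,\cdot-y_n\rangle$. For $k<n$, let $\ell_k$ be a convex combination of $\ell_{k+1}$ and $f_k+\langle g_k,\cdot-y_k\rangle$ whose gradient has least norm. Then

$$\|h_k\|\le\|h_{k+1}\|,\qquad\langle h_k,g_k\rangle\ge\|h_k\|^2,\qquad\ell_k(y_k)\ge\ell_{k+1}(y_k),$$

the last because $\ell_{k+1}(y_k)\le\Phi_k(y_k)=f_k$. By (6),

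$$\ell_k(y_k)-\ell_k(y_{k-1})\le a_k\|h_k\|-b_k\|h_k\|^2\qquad(1\le k\le n).$$

Summing and using $\ell_1(0)\le0$, we get $f_n\le B_1\le E_n/2$.

(ii) Let $\varepsilon_q,\dots,\varepsilon_n$ be an orthonormal basis. Put $g_{q-1}=0$ and $g_k=\sum_{l=q}^k(\rho_l^2-\rho_{l-1}^2)^{1/2}\varepsilon_l$, so that $\langle g_j,g_k\rangle=\min\{\rho_j^2,\rho_k^2\}$. Define $\psi=\max_{q-1\le j\le n}\langle g_j,\cdot\rangle$.

If $k\ge q$ and $\rho_k>0$, let $u_k=g_k/\rho_k$ and $c_k=a_k/\rho_k-b_k$. For all other $k$, let $u_k=g_k=0$ and $c_k=0$. The points $y_k=\sum_{l\le k}c_lg_l$ satisfy the recursion in (6).

By (7), the sum of the $c_l$ over any initial part of a block is nonnegative. Hence, for $k\ge q$ and $q-1\le j\le n$,

$$\langle g_k-g_j,y_k\rangle=\sum_{l=q}^kc_l\max\{\rho_l^2-\rho_j^2,0\}\ge0 .$$

Thus $g_k\in\partial\psi(y_k)=\partial\psi(y_k/\pi_k)$, and the points $y_k/\pi_k$ are the iterates (3). Finally, $\psi(v_n)=\langle g_n,y_n\rangle=B_q$, and (8) applies. □

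The last lemma provides the examples on the line.

**Lemma 5** *Let $1\le q\le m\le n$. There is a convex Lipschitz function $\psi:\mathbb R\to[0,\infty)$, vanishing on $(-\infty,0]$, such that the sequence*

$$\xi_{q-1}=0,\qquad\xi_k=(I+\beta_k\partial\psi)^{-1}\big(\alpha_k+(1-\alpha_k)\xi_{k-1}\big)\quad(q\le k\le n)$$

*satisfies $0\le\xi_k\le M_q$ and $\psi(\xi_n)\ge\frac1{48}\sum_{k\ge q}a_k\mu_k^{(m)}$.*

*Proof* Put $X=M_q/6$ and $x_k=X-M_{k+1}/6$, so that $x_{q-1}=0$ and $x_n=X$. Let $\psi$ have slope $\mu_k^{(m)}/8$ on $(x_{k-1},x_k)$, and slope $\mu_m/8$ on $(X,\infty)$. Its resolvents map each $x\ge0$ into $[0,x]$. Hence $0\le\xi_k\le1-\prod_{j=q}^k(1-\alpha_j)\le M_q$. Since $\psi(X)=\frac1{48}\sum_{k\ge q}a_k\mu_k^{(m)}$, it suffices to prove that $\xi_n\ge X$.

Let $g_j\in\partial\psi(\xi_j)$ be the subgradient used at step $j$. Let $p\in[q,m]$ be the largest index with $\xi_{p-1}\ge X-M_p/3$. It exists because $q$ has this property. If $p\le i\le j<m$ and $M_{i+1}\le2M_{j+1}$, then $\xi_j<X-M_{j+1}/3\le x_i$, and so $g_j\le\mu_i/8$.

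Split $[p,m-1]$ into consecutive groups starting at $i_1=p<i_2<\cdots$, where group $l$ consists of those $j\in[i_l,m-1]$ with $M_{i_l+1}\le2M_{j+1}$. The sum of $b_jg_j$ over group $l$ is at most $S_{i_l}\mu_{i_l}/8=M_{i_l}/8$. Moreover $M_{i_{l+1}}\le M_{i_l+1}\le2^{1-l}M_p$, so $\sum_lM_{i_l}\le3M_p$.

The indices $j\ge m$ contribute at most $S_m\mu_m/8\le M_p/8$. Therefore $\sum_{j\ge p}b_jg_j\le M_p/2$. Since $X\le1/6$,

$$\xi_n=\pi_{p-1}\xi_{p-1}+M_p-\sum_{j\ge p}b_jg_j\ge(1-M_p)\Big(X-\frac{M_p}3\Big)+\frac{M_p}2\ge X. \qquad\square$$

## 3 Main results

We first show that, under (R), the worst case in any finite dimension has the same order as on the line.

**Theorem 1** *Assume that $\dim H=d<\infty$ and that* (R) *holds. Then, for every $n$,*

$$\frac1{48}\,Q_n\le W_n(H)\le C\kappa^2d^2\,Q_n ,$$

*where $C$ is an absolute constant. The lower estimate does not need* (R), *and it holds with a constant sequence $u_k$, that is, without errors.*

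*Proof* For the lower estimate, take a unit vector $u$, and let $u_k=u$ and $\varphi=\psi(\langle\cdot,u\rangle)$, with $\psi$ given by Lemma 5 for $q=1$. Then use Lemma 1(i).

For the upper estimate, we show that the values cannot rise by much more than $Q_n$ unless the iterates travel much farther than the remaining terms $a_ku_k$ can carry them. The directions of successive displacements of this kind will satisfy the hypothesis of Lemma 3. Put

$$\theta=4\kappa,\qquad K=6\theta d,\qquad D=48\theta KQ_n>0 .$$

*Step 1: a subsequence.* For $k\le n$, consider the interval of indices

$$I(k)=\{k\}\cup\{j:\ k<j\le n,\ S_{j+1}>S_k/2\}=[k,l].$$

Condition (R) says that $b_{j+1}\le\kappa b_j$. If $l<n$, then $S_k/2\le b_k+\dots+b_{l+1}\le(1+\kappa)(b_k+\dots+b_l)$. Thus, in all cases,

$$\sum_{j\in I(k)}b_j\ge S_k/\theta. \tag{9}$$

Let $k_0=1$. As long as $k_s\le n$, choose $k_{s+1}$ so that $k_{s+1}-1$ minimizes $f_j$ over $I(k_s)$. The process ends with $k_T=n+1$. Put $U_s=f_{k_s-1}$, so that $U_0=0$ and $U_T=f_n$. For $s<T$, put

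$$A_s=M_{k_s},\qquad\nu_s=\mu_{k_s},\qquad r_s=\max_{k_s-1\le j\le n}\|y_j-y_n\| .$$

We have

$$f_j\ge U_{s+1}\quad(k_s\le j<k_{s+1}),\qquad\qquad\mu_j\ge\nu_{s+1}/2\quad(k_s<j\le k_{s+1}\le n). \tag{10}$$

The first inequality holds by construction. The second is trivial if $k_{s+1}=k_s+1$. Otherwise $S_{k_{s+1}}>S_{k_s}/2\ge S_j/2$, while $M_j\ge A_{s+1}$.

*Step 2: for $0\le t\le s<T$,*

$$U_{s+1}-U_t\le\frac{\theta A_t}{S_{k_s}}\min\{A_t,\ A_s+2r_s\}. \tag{11}$$

We may assume that the left side is positive. Write $I(k_s)=[k,l]$. Lemma 2(ii) gives $z$ with $\Phi_{k-1}(z)\le U_t$ and $\delta_{k-1}\le A_t-A_s$, where $\delta_j=\|y_j-z\|$.

For $j\in[k,l]$ we have $f_j-\Phi_j(z)\ge U_{s+1}-U_t>0$. By Lemma 2(i), $\delta_{j-1}+a_j-\delta_j\ge0$, and hence $\delta_j\le A_t$. Summing the inequality of Lemma 2(i) over $[k,l]$ gives

$$(U_{s+1}-U_t)\sum_{j=k}^lb_j\le A_t(\delta_{k-1}-\delta_l+A_s).$$

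Now (11) follows from (9) and from $\delta_{k-1}-\delta_l\le\min\{A_t-A_s,2r_s\}$.

*Step 3: if $p\le q<T$ and $r_s\le KA_s$ for all $s\in[p,q]$, then $U_{q+1}-U_p\le D$.*

Split $[p,q]$ from right to left into intervals $[t_i,s_i]$, as follows. Let $s_1=q$. Let $t_i\ge p$ be the least index such that $\nu_s\ge\nu_{s_i}/2$ for all $s\in[t_i,s_i]$. If $t_i>p$, put $s_{i+1}=t_i-1$. Then $\nu_{s_{i+1}}<\nu_{s_i}/2$. By (11),

$$U_{q+1}-U_p=\sum_i(U_{s_i+1}-U_{t_i})\le3\theta K\sum_iA_{t_i}\nu_{s_i}.$$

We have $\nu_s\ge\nu_{s_i}/2$ on all of $[t_i,q]$. With $m=k_q$, it follows from (10) that $\mu_k^{(m)}\ge\nu_{s_i}/4$ for every $k\ge k_{t_i}$. The intervals $(\nu_{s_i}/8,\nu_{s_i}/4]$ are disjoint, so Lemma 1(i) yields

$$2Q_n\ge\sum_ka_k\mu_k^{(m)}=\int_0^\infty\sum_{k:\,\mu_k^{(m)}\ge\lambda}a_k\ d\lambda\ge\frac18\sum_iA_{t_i}\nu_{s_i}.$$

This proves the assertion.

*Step 4: counting directions.* Let $i\ge0$ be an integer with $(2i+1)D<f_n$, and let $p(i)$ be the last index with $U_{p(i)}\le2iD$. By Step 3, some $s\in[p(i),T-1]$ satisfies $r_s>KA_s$. Let $s(i)$ be the first such $s$. It is nondecreasing in $i$. By Step 3 and (10),

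$$U_{s(i)}\le(2i+1)D,\qquad\qquad f_j>2iD\quad\text{for all }j\ge k_{s(i)}. \tag{12}$$

Choose $j(i)\ge k_{s(i)}-1$ such that $h_i=y_{j(i)}-y_n$ has norm $r_{s(i)}>0$.

Take two such integers $i<i'$. Write $s,A,r$ for $s(i),A_{s(i)},r_{s(i)}$, and use primes for the quantities belonging to $i'$. By (12), $U_{s'+1}-U_s>D$. Hence (11) gives $DS_{k_{s'}}\le\theta A^2$. Also by (12), Lemma 2(iii) applies with $k=k_{s'}$. Therefore

$$r'\le2\big(2A'+\sqrt{2\theta}\,A\big)\le3\theta A\le\frac{3\theta}K\,r<r. \tag{13}$$

In particular, $j(i)<k_{s'}-1\le j(i')$.

By Lemma 2(ii), there is $z$ with $\|z-y_{j(i)}\|\le A$ and $\Phi_{j(i)}(z)\le U_s$. By (12), $f_l>\Phi_l(z)$ for all $l>j(i')$. With $\zeta=z-y_n$, Lemma 2(i) now gives

$$\|\zeta\|\le\|\zeta-h_{i'}\|+A'.$$

Since $\|\zeta-h_i\|\le A$ and $r>KA$, we have $A'\le A\le\|\zeta\|\le2r$. Moving $A'$ to the left and squaring, we obtain $\langle\zeta,h_{i'}\rangle\le2rA'+r'^2/2$. Together with (13), this yields

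$$\langle h_i,h_{i'}\rangle\le Ar'+2rA'+\frac{r'^2}2\le\frac{3+3\theta/2}K\,rr'\le\frac{rr'}{2d}.$$

By Lemma 3, there are at most $4d$ such integers $i$. Consequently $f_n\le(8d+1)D\le2592\,\theta^2d^2Q_n$. □

We can now answer the question of the introduction. Say that $\{\alpha_n\},\{\beta_n\}$ are *minimizing in $H$* if $\varphi(v_n)\to\min\varphi$ in (3) for every proper, convex, lower semicontinuous $\varphi$ on $H$ having a minimizer, and every bounded $\{u_n\}$.

**Theorem 2** *Assume* (C2).

(i) *If $\dim H=1$, the parameters are minimizing in $H$ if and only if* (V1) *holds.*

(ii) *If $2\le\dim H<\infty$ and* (R) *holds, they are minimizing in $H$ if and only if* (V2) *holds. The necessity of* (V2) *does not require* (R).

(iii) *If $\dim H=\infty$, they are minimizing in $H$ if and only if* (V3) *holds.*

*Proof* *Sufficiency.* In (ii) and (iii) this follows from (4), Theorem 1 and Lemma 4(i).

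For (i), let $H=\mathbb R$ and normalize as in Sect. 2, so that $|v_n|\le1$. Let $F\ni0$ be the set of minimizers, and let $\xi>\sup F$. Every subgradient at a point $v>\xi$ is at least $\lambda=\min\{1,\varphi(\xi)/\xi\}>0$. If $v_n>\xi$, let $k\le n$ be the largest index with $v_{k-1}\le\xi$. By (6),

$$v_n\le\xi+M_k-\lambda S_k\le\xi+\tau_n(\lambda).$$

By Lemma 1(ii), $\limsup v_n\le\sup F$. Symmetrically, $\liminf v_n\ge\inf F$. So every cluster point of $\{v_n\}$ is a minimizer. A lower semicontinuous convex function on $\mathbb R$ is continuous relative to its domain, and hence $\varphi(v_n)\to\min\varphi$.

*Necessity of* (V1) *in every $H$.* Given $\lambda>0$, take $\varphi=\frac\lambda2\|\cdot\|$ and $u_k=u$, a unit vector. The iterates lie on the ray through $u$. If $\mu_k\ge\lambda$, then (6) gives $\|v_n\|\ge M_k-\lambda S_k/2\ge M_k/2$. Thus $\varphi(v_n)\ge\lambda\tau_n(\lambda)/4$, and Lemma 1(ii) applies.

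For the remaining assertions we may therefore assume (V1). Suppose that $Q_n\ge2\epsilon$ (respectively, $E_n\ge2\epsilon$) for some $\epsilon>0$ and all $n$ in an infinite set $\mathcal N$. For $n\in\mathcal N$, let $q=q(n)$ be the first index with $\mu_q\ge\epsilon$. As $n\to\infty$ in $\mathcal N$,

$$M_q=\tau_n(\epsilon)\to0,\qquad q\to\infty,\qquad\sum_{k<q}a_k\mu_k\le\epsilon. \tag{14}$$

Here $q\to\infty$ because, by (C2), $M_k\to1$ for each fixed $k$.

*Necessity of* (V3) *when $\dim H=\infty$.* Choose $n_1<n_2<\cdots$ in $\mathcal N$ so that the intervals $[q(n_i),n_i]$ are disjoint. Realize the corresponding examples $\psi_i$ of Lemma 4(ii) in mutually orthogonal subspaces $H_i$ of $H$. Let

$$\varphi(x)=\sum_i\psi_i(x^{(i)}),$$

where $x^{(i)}$ is the component of $x$ in $H_i$. This function is convex and lower semicontinuous, with $\min\varphi=\varphi(0)=0$. On the $i$-th interval use the vectors $u_k$ of the $i$-th example, and put $u_k=0$ elsewhere. The resolvents act componentwise, so (14) gives $\varphi(v_{n_i})\ge\epsilon/8$ for all $i$.

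*Necessity of* (V2) *when $\dim H\ge2$.* In a plane of $H$, let $\omega_i=(\cos\frac1i,\sin\frac1i)$ for $i\ge1$, and put $\gamma_i=1-\sup_{j\ne i}\langle\omega_i,\omega_j\rangle\in(0,1)$. We shall take

$$\varphi=\sup_i\varphi_i,\qquad\varphi_i(x)=\psi_i(\langle x,\omega_i\rangle-1),$$

with functions $\psi_i$ from Lemma 5. However these are chosen, $\varphi$ is convex, lower semicontinuous and nonnegative, and it vanishes on the closed unit ball $B$.

On the segment $\Sigma_i=[0,(1+\gamma_i)\omega_i]$ we have $\langle x,\omega_j\rangle\le1-\gamma_i^2$ for all $j\ne i$. Hence $\varphi=\varphi_i$ near $\Sigma_i$. A resolvent step for $\varphi_i$ which ends in $\Sigma_i$ is therefore also a resolvent step for $\varphi$. This allows us to choose the $\psi_i$ and $u_k$ successively. Start with $u_1=v_1=0$. Stage $i$ begins at a point of $B$ and has three parts.

First we move to $\omega_i$. With a suitable $u_k$ satisfying $\|u_k-v_{k-1}\|\le1$, the argument of the resolvent advances from $v_{k-1}$ towards $\omega_i$ by $\alpha_k$, or by the remaining distance if that is smaller. The resolvents fix $B$. By (C2) we reach $\omega_i$ in finitely many steps, and we wait there by taking $u_k=\omega_i$.

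Next, by (14), choose $n_i\in\mathcal N$ so large that $q=q(n_i)$ exceeds the time of arrival and $M_q\le\gamma_i$. By Lemma 1(i), there is $m$ with $\sum_ka_k\mu_k^{(m)}\ge2\epsilon$. Then $\mu_m\ge2\epsilon$, so $m\ge q$, and (14) gives $\sum_{k\ge q}a_k\mu_k^{(m)}\ge\epsilon$. Let $\psi_i$ be given by Lemma 5, and take $u_k=2\omega_i$ for $q\le k\le n_i$. Then $v_k=(1+\xi_k)\omega_i\in\Sigma_i$ for these $k$, and $\varphi(v_{n_i})\ge\epsilon/48$.

Finally, take $u_k=0$. The iterates stay in $\Sigma_i$ and satisfy $\|v_k\|\le(1-\alpha_k)\|v_{k-1}\|$. By (C2) they return to $B$, and the next stage begins.

All the $u_k$ have norm at most $2$, and $\varphi(v_n)\not\to0$. □

*Remark 1* The counterexamples in (ii) and (iii) use the errors to change direction. We do not determine the criterion for $e_n\equiv0$ when $\dim H\ge2$. Nor do we determine the criterion for $2\le\dim H<\infty$ without (R).

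## 4 The case when $\alpha_n/\beta_n$ is unbounded

We always have $\mu_k\le\sup_{j\ge k}\alpha_j/\beta_j$. So (V3) holds whenever (C2) holds and $\alpha_n/\beta_n\to0$. If $\alpha_n/\beta_n$ is nonincreasing, then $E_n\le\mu_1=1/S_1$. For the choice $\alpha_n=1/n$, $\beta_n=n$ considered in [5], Lemma 4 thus gives $\varphi(v_n)-\min\varphi=O(n^{-2})$, whereas (2) gives $O(n^{-2}\ln n)$ for the means.

If $\alpha_n/\beta_n$ is bounded, then (V1) implies (V3), and the dimension does not affect convergence of the values. We now show that in general the three conditions differ.

In both examples below, $\alpha_1=\beta_1=1$, and the remaining indices are divided into stages $i=4,5,\dots$. Stage $i$ begins with a *pause*, in which $\alpha_k=0$ and $\beta_k=\min\{1,2\beta_{k-1}\}$. The pause lasts until $i$ steps with $\beta_k=1$ have been made. It is followed by a *burst*, in which $\beta_k$ does not increase and the $\alpha_k$ add up to a number in $[1/i,1/(i-1)]$. Conditions (C1), (C2) and (R) hold, with $\kappa=2$, and the right side of (2) tends to zero.

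During a pause, $P_n$ and $Q_n$ do not increase. If $n$ lies in the $i$-th burst, then $\pi_k\ge2/3$ for the indices $k\le n$ of stage $i$. Hence $\mu_k\le2/i$ for all $k$ before that stage, and $P_n\le4/i$. Thus (V1) holds.

*Example 1* Let the $i$-th burst be the single step $(\alpha,\beta)=(i^{-1},i^{-3})$. At that step $Q_n\ge a_n\mu_n=i$. These parameters are minimizing on the line, but in no space of dimension at least two.

*Example 2* Let the $i$-th burst consist of the $i$ pairs of steps

$$(\alpha,\beta)=(i^{-j},\,i^{1/2-2j}),\quad(0,\,i^{1/2-2j}),\qquad j=1,\dots,i .$$

Let $n$ lie in this burst. If $k\le n$ belongs to pair $j$, then $M_k\le2i^{-j}$ and $S_k\ge\frac23i^{1/2-2j}$. It follows that $M_m\mu_m\le6i^{-1/2}$ for every $m\le n$ in stage $i$.

If $k<n$ is the first index of pair $j$, then $M_{k+1}\le2i^{-j-1}$, so $a_k\mu_{k+1}\le3i^{-3/2}$. Since $\mu_k^{(m)}\le\mu_{k+1}$ for $k<m$, Lemma 1(i) gives

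$$Q_n\le\frac2i+i\cdot3i^{-3/2}+6i^{-1/2}\le\frac{10}{\sqrt i}. \tag{15}$$

Now let $q$ and $n$ be the first and last indices of the burst. At the first index $k$ of pair $j$ we have $M_k\ge a_k\ge\frac23i^{-j}$ and $S_k\le3i^{1/2-2j}$. Therefore

$$E_n\ge\sum_{k\ge q}a_k\mu_k\ge\frac{\sqrt i}7. \tag{16}$$

Thus (V2) holds and (V3) fails.

**Corollary 1** *The parameters of Example 2 are minimizing in every finite-dimensional $H$. For the same parameters there are $\varphi$ on $\ell^2$, an anchor $u$ and errors $e_n=o(\alpha_n)$ such that $\{v_n\}$ converges strongly to a minimizer and $\varphi(w_n)\to\min\varphi$, but $\sup_n\varphi(v_n)=\infty$.*

*Proof* The first assertion follows from (15) and Theorem 2(ii).

For the second, use the orthogonal sum from the proof of Theorem 2(iii), with the bursts as intervals. Multiply $\psi_i$ and the vectors $u_k$ of the $i$-th burst by $i^{-1/8}$. By homogeneity, this multiplies the $i$-th component of the iterates by $i^{-1/8}$, and its value by $i^{-1/4}$. By (16) and Lemma 4(ii), $\varphi(v_n)\ge i^{1/4}/56$ at the end of the $i$-th burst.

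Since $u_k\to0$, we may take $u=0$ and $e_k=\alpha_ku_k$. By nonexpansiveness and (C2), $\|v_n\|\le\sum_ka_k\|u_k\|\to0$. Finally, $\varphi(w_n)\to0$ by (2). □

*Remark 2* The constant in Theorem 1 must grow at least linearly with $d$. Indeed, at the end of the $i$-th burst of Example 2, Lemma 4(ii), (15) and (16) give $W_n(\mathbb R^{2i})\ge iQ_n/560$. We do not know its exact order between $d$ and $d^2$.

*Remark 3* Without (R), the ratio $W_n/Q_n$ admits no universal bound, even on the line. Fix $i$ in Example 2, let $n$ be the end of the $i$-th burst, and replace the first $\beta$ of each of its pairs by a small $\eta>0$. The proof of (15) remains valid for this $n$. For a Lipschitz function, as $\eta\to0$, pair $j$ acts as the single step $(i^{-j},i^{1/2-2j})$. For these merged steps $\mu\ge\frac13i^{j-1/2}$ at step $j$, so their $Q$ is at least $\frac29\sqrt i$. Lemma 5 then gives $W_n(\mathbb R)\ge\sqrt i/217$ for small $\eta$, while $Q_n\le10/\sqrt i$.
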